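# Critical Phases of Wide and Deep Convolutional Networks with LayerNorm: Partial Jacobians and Condensation

Claude

*Autonomous unpublished manuscript*

## Abstract

Doshi, He and Gromov showed that a wide fully connected network with LayerNorm and residual strength $\mu<1$ is critical only along a line of initializations. Off that line, its averaged partial Jacobian norm (APJN) vanishes or explodes exponentially with depth. We determine how far this picture extends to convolutional networks on large images, with LayerNorm taken over channels and pixels. For Lipschitz activations with $\phi(0)=0$ and $|\phi|$ convex, any amount of pixel noise removes the chaotic phase. Unless $\phi$ is scale invariant, the APJN lies between $c/l$ and $Cl^{3/2}$ on an *open set* of initializations, even without residual connections. For shifted ReLU and soft thresholding we locate the phase boundary exactly. The fully connected formula holds on one side of it, and the correlation length jumps to infinity on the other. For $\mu=1$, the non-universal growth exponent is replaced in the critical phase by exactly $1$. Finally, we prove that the signal condenses onto a vanishing fraction of the pixels, and that every fixed-window APJN then reports an ordered phase for a critical network.

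## 1 Introduction

At infinite width, signal propagation through a randomly initialized network is governed by deterministic recurrence relations [2, 3]. They divide the initializations into an ordered phase, where gradients vanish exponentially, and a chaotic phase, where they explode. Criticality normally requires tuning to the boundary between the two.

Doshi, He and Gromov [1] computed this boundary for multilayer perceptrons (MLPs) with LayerNorm [6] on preactivations and residual connections of strength $\mu$. For a standard Gaussian $Z$, let
$$A=\sigma_w^2\,\mathbb E\,\phi'(Z)^2,\qquad B=\sigma_w^2\,\mathbb E\,\phi(Z)^2+\sigma_b^2 .$$
Their main theorem says that each deep layer multiplies the APJN by
$$\chi_{\rm MLP}=\mu^2+(1-\mu^2)A/B, \tag{1}$$
so the correlation length is $\xi=1/|\log\chi_{\rm MLP}|$. For $\mu<1$ the critical set is the line $A=B$. For $\mu=1$ the APJN grows as $l^{A/B}$.

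They also propose measuring the APJN of the penultimate block as a test of criticality for any homogeneous network [1, Proposition 2.6], and apply it to convolutional ResNets. They note that a closed form is hard to obtain in the convolutional case [1, Appendix B].

We study the convolutional version of their network:
$$h^{l+1}_i(p)=\sum_{j=1}^{N}\ \sum_{e\in\{-1,0,1\}^2}w^{l+1}_{ij,e}\,\phi\big(\tilde h^l_j(p+e)\big)+b^{l+1}_i+\mu h^l_i(p). \tag{2}$$
Here $p$ ranges over an $n\times n$ torus, there are $N$ channels, and $\mu\in[0,1]$. Weights and biases are independent, with laws $\mathcal N(0,\sigma_w^2/9N)$ and $\mathcal N(0,\sigma_b^2)$, where $\sigma_w>0$. The first layer $h^1$ is a $3\times3$ convolution of an $N_0$-channel input $x$, with weight variance $\sigma_w^2/9N_0$, plus a bias.

The tensor $\tilde h^l$ is $h^l$ standardized by its mean and variance over all channels and pixels. This is the usual convolutional LayerNorm, or GroupNorm with one group [7].

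### 1.1 Results

**Definition 1.1.** A *noisy image* is a random field $x(p)=\bar x(p)+\varsigma g(p)\in\mathbb R^{N_0}$ on $\mathbb Z^2$. The signal $\bar x$ is bounded, stationary and ergodic. The $g(p)$ are independent standard Gaussian vectors, independent of $\bar x$, and $\varsigma>0$ is arbitrary. If $\bar x=0$ we call $x$ *white noise*. The network receives an $n\times n$ window of $x$.

**Definition 1.2.** For $1\le l_0\le l$, the APJN is
$$\mathcal J^{l_0,l}=\lim_{n\to\infty}\lim_{N\to\infty}\frac1{Nn^2}\Big\|\frac{\partial h^l}{\partial h^{l_0}}\Big\|_F^2 .$$

The limits exist in probability, and $\mathcal J^{l_0,l}$ is deterministic. For $\sigma_b>0$, averaging over the parameters first, as in [1], gives the same value (Theorem 2.2). Positive constants $c,C$ may change from line to line. They depend on $\phi,\sigma_w,\sigma_b,\mu$ and the law of $x$, but never on depth.

The *threshold activations* are the shifted ReLU $(y-\tau)_+$ and the soft threshold $\operatorname{sign}(y)(|y|-\tau)_+$, with $\tau>0$. Put $S=\sigma_w^2/2$ for the first and $S=\sigma_w^2$ for the second. In both cases $A<S$.

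**Theorem 1.3 (Main result).** *Let $\phi$ be a threshold activation, $x$ a noisy image and $0\le\mu<1$.*

*(i) If $B<A$, that is, throughout the chaotic phase of the MLP, then for all $l$*
$$c\,l^{-1}\le\mathcal J^{1,l}\le C\,l^{3/2}. \tag{3}$$

*(ii) If $A\le B<S$, the upper bound in (3) holds for all $l$ and the lower bound for infinitely many $l$.*

*(iii) If $B>S$, then $(\mathcal J^{1,l})^{1/l}\to\chi_{\rm MLP}<1$.*

Thus (1) is valid for $B>S$. It fails everywhere in $B<S$ except on the line $A=B$. As $B$ decreases through $S$, the rate $\limsup_l(\mathcal J^{1,l})^{1/l}$ jumps from $\mu^2+(1-\mu^2)A/S$ to $1$.

For example, take shifted ReLU with $\tau=1$. The MLP is critical only at $\sigma_b^2/\sigma_w^2\approx0.083$. The convolutional network has infinite correlation length on the whole range $0\le\sigma_b^2/\sigma_w^2<0.424\ldots$

A critical phase exists for a much larger class of activations. Following [1], call $\phi$ scale invariant if it is linear on each half-line.

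**Theorem 1.4.** *Let $\phi$ be Lipschitz and not scale invariant, with $\phi(0)=0$ and $|\phi|$ convex. Let $x$ be a noisy image and $0\le\mu<1$. The upper bound in (3) holds for every initialization. There is $\beta_\phi>0$ such that the lower bound holds for all $l$ whenever $\sigma_b^2<\beta_\phi\sigma_w^2$. The MLP is chaotic throughout this wedge.*

Section 4 gives the exact growth exponent for $\mu=1$. Section 5 proves condensation and the failure of the penultimate-block test, also for GELU.

### 1.2 Related Work

Xiao et al. [4, 5] developed the mean field theory of unnormalized convolutional networks. They expand around a spatially uniform fixed point and recover the stability conditions of the MLP. In the phase studied here, the network does not converge to that fixed point.

Power-law Jacobians on open sets of initializations are known for normalized networks with full-strength residual connections [1, 9], including transformers [11]. There the residual stream grows and dilutes each new layer. Theorems 1.3 and 1.4 need no dilution, since they allow $\mu=0$. Iqbal et al. [14] use a continuous symmetry to keep one component of the Jacobian of order one, and Vock and Meisel [15] study self-organized criticality through adaptation. We know of no earlier open set of i.i.d. initializations on which the full APJN of a non-residual network is algebraic in depth.

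Price et al. [8] observed that, for threshold activations, the slope of the variance map equals the Jacobian factor. They showed that this destabilizes the edge of chaos in unnormalized networks. We use their identity in Lemma 2.4.

Labatie et al. [10] prove a collapse towards channel-wise constant functions in layer-normalized convolutional networks with scale invariant activations. Karras et al. [13] attribute droplet artifacts in trained generators to normalization over pixels. Our droplets arise at initialization. AutoInit [12] tunes block-to-block APJNs and relies on their factorization, which fails for the networks of Section 5.

Our tools are classical: Gaussian integration by parts, the variational formula for entropy and Harris's inequality [16, 17], and the choice of a good starting time as in Pliss's lemma [18]. Bounding an expectation from below by a rare favourable region is standard for the parabolic Anderson model [19]. A background that coexists with a condensate is familiar from Kingman's model [20].

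## 2 Recurrence Relations

For $q>0$ define
$$V(q)=\sigma_w^2\,\mathbb E\,\phi(\sqrt qZ)^2,\qquad D(q)=\sigma_w^2\,\mathbb E\,\phi'(\sqrt qZ)^2,\qquad v(q)=V(q)/q .$$
Values at $0$ are limits from the right. Then $A=D(1)$ and $B=V(1)+\sigma_b^2$. We set $S=\lim_{q\to\infty}v(q)$, which agrees with the values given above.

**Definition 2.1.** An activation is *admissible* if it is Lipschitz, $\phi'$ is almost everywhere continuous, $\phi(0)=0$, and $v$ is strictly increasing.

Let $P$ be the operator that averages a function on $\mathbb Z^2$ over $3\times3$ neighbourhoods. For a stationary field, $\mathbb E$ denotes the expectation over the image of its value at the origin.

**Theorem 2.2.** *Let $\phi$ be admissible and $x$ a noisy image. Define stationary fields by $K^1=\sigma_w^2P|x|^2/N_0+\sigma_b^2$, $u^{l_0}=1$ and*
$$K^{l+1}=\mu^2K^l+PV(q^l)+\sigma_b^2,\qquad q^l=K^l/k_l,\qquad k_l=\mathbb EK^l, \tag{4}$$
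$$u^{l+1}=\mu^2u^l+k_l^{-1}P\big(D(q^l)\,u^l\big). \tag{5}$$
*Then $\mathcal J^{l_0,l}=\mathbb Eu^l$. If $\sigma_b>0$, the parameter averages converge to the same limit.*

The proof is in Appendix A. The field $K^l$ is the variance at each pixel, and $q^l$ is that variance after normalization.

**Remark 2.3.** If $|x(p)|$ is exactly constant, then $q^l\equiv1$ and (4)–(5) reduce to the recurrences of [1]. So the noise in Definition 1.1 cannot be dropped. In general, LayerNorm fixes only the *mean* of $q^l$. A small long-wavelength perturbation of $q^l\equiv1$ is multiplied by about $(\mu^2k_l+V'(1))/(\mu^2k_l+B)$ in one layer. The stability of the kernel, which LayerNorm makes automatic in an MLP, is therefore a real condition again.

**Lemma 2.4.** *An activation as in Theorem 1.4 is admissible and satisfies $D\le V'$. For threshold activations,*
$$D(q)=V'(q)=S\,\mathbb P\big(|Z|>\tau/\sqrt q\big), \tag{6}$$
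*so $V$ is convex.*

To treat all $\mu$ together, define the *effective depth* $T_l=l$ for $\mu<1$, and $T_l=1+\log l$ for $\mu=1$. Appendix A shows that $k_l\asymp1$ in the first case and $k_l\asymp l$ in the second.

## 3 Layer Normalization

The first bound holds for every admissible activation and every initialization.

**Theorem 3.1.** *Let $\phi$ be admissible, $x$ a noisy image, and $\bar\chi=\max\{1,\sup_{q>0}D(q)/V'(q)\}$. Then*
$$\mathcal J^{1,l}\le C\,\bar\chi^{\,l}\,k_l\,T_l^{3/2}.$$

With $V'$ in place of $D$, recurrence (5) is the linearization of (4) at fixed normalizers. It therefore measures how $\mathbb EK^l$ responds when the input is made slightly brighter. Because the input is noisy, brightening it amounts to reweighting its distribution. LayerNorm forces $\mathbb Eq^l=1$, and a small reweighting cannot change this mean by much. Appendix B makes this quantitative.

Lower bounds come from subtracting a spatially constant background.

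**Lemma 3.2.** *Let $\phi$ be admissible and $x$ a noisy image. Suppose that numbers $a_l\in[0,1)$ satisfy, for all $l$ and all $q>0$,*
$$D(q)(q-a_l)\ge V(q)+\sigma_b^2+\mu^2a_lk_l-a_{l+1}k_{l+1}. \tag{7}$$
*Then*
$$\mathcal J^{1,l}\ge \frac{c\,k_l(1-a_l)}{T_l+|\log(1-a_l)|}.$$

For threshold activations we use the background generated by the biases alone:
$$a_1=0,\qquad a_{l+1}k_{l+1}=\mu^2a_lk_l+V(a_l)+\sigma_b^2 . \tag{8}$$
By induction $q^l>a_l$ almost surely, so $a_l<1$. The number $1-a_l$ is the fraction of the variance above the background. It serves as an order parameter: it tends to zero if $B>S$, and does not if $B<S$.

Appendix C proves Lemma 3.2 and Theorem 1.4. Appendix D proves Theorem 1.3.

## 4 Residual Connections + LayerNorm

For $\mu=1$ the MLP has growth exponent $A/B$, which depends on the activation and on $\sigma_b/\sigma_w$. In the critical phase this dependence disappears.

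**Theorem 4.1.** *For $\mu=1$ and $l\ge2$, the bounds of Theorems 1.3 and 1.4 hold with (3) replaced by*
$$c\,\frac{l}{\log l}\le\mathcal J^{1,l}\le C\,l\,(\log l)^{3/2}.$$
*The conclusion of Theorem 1.3(iii) becomes $\mathcal J^{1,l}=l^{A/B+o(1)}$.*

**Remark 4.2.** For threshold activations with $\sigma_b=0$, the MLP exponent $A/B$ tends to infinity with $\tau$. The convolutional exponent is $1$ for every $\tau$.

## 5 Condensation and the Empirical Diagnostic of Criticality

In this section $\mu=0$ and $x$ is white noise. We consider two cases:

- **(T)** $\phi$ is a threshold activation and $B<S$.
- **(G)** $\phi$ is GELU and $\sigma_b=0$.

In both cases the equation $V(q)+\sigma_b^2=Sq$ has a unique root $q_c\in[0,1)$.

**Theorem 5.1.** *In cases (T) and (G), there is a set of depths of density one along which the following hold as $l\to\infty$.*

*(a) $q^l(0)\to q_c$ in probability, although $\mathbb Eq^l=1$.*

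*(b) For every fixed $m\ge1$, $\ \mathcal J^{l,l+m}\to\big(D(q_c)/S\big)^m<1$.*

*Moreover, in case (T), $\mathcal J^{1,l}\ge\exp(-Cl^{6/7})$ for all $l$, so $(\mathcal J^{1,l})^{1/l}\to1$.*

By (a), a fraction $1-q_c$ of the total variance sits on a vanishing fraction of the pixels. A perturbation injected at a deep layer initially sees only the background, which is ordered. By (b), the penultimate-block test reports the ordered phase throughout the critical phase. Replacing one block by any fixed number of blocks does not help. The proof is in Appendix E.

**Corollary 5.2.** *In case (G), $\ c/l\le\mathcal J^{1,l}\le C\,(1.025)^l$ for all $l$.*

For the bias-free GELU network, the three candidate growth factors are therefore all different (Appendix F).

| Quantity | Factor per layer |
|---|---|
| MLP formula (1) | $1.072\ldots$ |
| Penultimate-block test | $1/2$ |
| Actual growth of $\mathcal J^{1,l}$ | between $1$ and $1.025$ |

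## 6 Conclusions

For threshold activations, the correlation length of [1] carries over to convolutional networks when $B>S$. For $B<S$, the chaotic phase and part of the ordered phase merge into one critical phase. A critical phase exists for every activation in Theorem 1.4, and it needs neither tuning nor residual connections. The APJN does not factorize over blocks in the cases of Theorem 5.1, so a fixed window near the output cannot detect this phase.

## 7 Limitations and Future Works

We send the number of channels, then the image size, then the depth to infinity. We do not quantify how large an image is needed at a given depth, and we report no experiments.

Our theorems concern normalization over channels and pixels together. They do not cover scale invariant activations such as ReLU. They contradict neither the MLP theorem of [1] nor its ReLU experiments.

Three questions remain open. For $\mu<1$ we do not determine the exponent within the range in (3). For $A\le B<S$ we prove the polynomial lower bound only along a subsequence. We do not treat the line $B=S$.

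Finally, we make no claim about trainability. A condensed network may train poorly even though its APJN is critical.

## A Technical Details for Jacobians and LayerNorm

### A.1 Proof of Theorem 2.2

**Infinite width.** We use the standard layer-by-layer conditioning argument. Fix $n$ and an input with no zero pixel. Let $t^{l_0}$ be an independent standard Gaussian tensor. Put $t^l=(\partial h^l/\partial h^{l_0})\,t^{l_0}$ for $l\ge l_0$, and $t^l=0$ for $l<l_0$.

We claim that the empirical law of the $N$ channel vectors $(h_i^l,t_i^l)\in\mathbb R^{2n^2}$ converges in probability, weakly and with second moments, to the law of two independent centered Gaussian vectors. Their pixel variances obey (4)–(5), with $k_l$ the spatial mean of $K^l$.

The claim is clear for the first layer and is preserved when $t^{l_0}$ is introduced. Assume it at layer $l$, and write $\langle\cdot\rangle$ for the mean over channels and pixels. The differential of LayerNorm sends $t$ to
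$$\tilde t=\big(t-\langle t\rangle-\tilde h\langle\tilde ht\rangle\big)\big/\operatorname{sd}(h).$$
By hypothesis, $\langle h\rangle,\langle t\rangle,\langle ht\rangle\to0$ and $\operatorname{sd}(h)^2\to k_l$.

All $K^l(p)$ are positive, and $\phi'$ is bounded and almost everywhere continuous. Hence the empirical second moments of $(\phi(\tilde h),\phi'(\tilde h)\tilde t)$ converge. The cross moments between the two components vanish by independence. After multiplication by $\sigma_w^2$, the diagonal moments are $V(q^l)$ and $D(q^l)u^l/k_l$.

Conditionally on layer $l$, the new channel vectors are independent Gaussians with means $\mu(h_i^l,t_i^l)$. Their common covariance is the filter average of these moments, plus the bias term. The conditional law of large numbers gives the claim at layer $l+1$.

Thus $F=\langle(t^l)^2\rangle$ converges in probability to the spatial mean $\bar u$ of $u^l$. Given the parameters, $F$ is a nonnegative Gaussian quadratic form. Its conditional mean $\bar F$ is the normalized squared Frobenius norm in Definition 1.2, and its conditional second moment is at most $3\bar F^2$. By Cauchy–Schwarz, for every $\eta>0$,
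$$|\bar F-\bar u|\le\eta+(\sqrt3\bar F+\bar u)\,\mathbb P\big(|F-\bar u|>\eta\ \big|\ \text{parameters}\big)^{1/2}.$$
So $\bar F\to\bar u$ in probability.

**Parameter averages.** The operator norm of $\partial h^{l+1}/\partial h^l$ is at most $\mu+\operatorname{Lip}(\phi)\sum_e\|w_e^{l+1}\|/\operatorname{sd}(h^l)$. The nine matrix norms have moments bounded uniformly in $N$.

The quantity $\operatorname{sd}(h^l)^2$ is at least the variance across channels of the spatial means. If $\sigma_b>0$, conditioning on everything except $b^l$ shows that this variance stochastically dominates $\sigma_b^2\chi^2_{N-1}/N$. Each of its negative moments is therefore bounded for large $N$. Hölder's inequality gives uniform integrability of $\bar F$.

**Infinite image.** Suppose the first $l-1$ normalizers converge as $n\to\infty$. Away from the edge of the window, $K^l(p)$ is a function of those normalizers and of the input within distance $l$ of $p$. It is continuous in the normalizers. Locally uniformly in them, it is at most a constant times $1+\sum_{|p'-p|_\infty\le l}|x(p')|^2$.

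The ergodic theorem gives convergence of the spatial mean to $\mathbb EK^l$. The $O(ln)$ edge pixels are negligible by the same bound. The same argument applies to the bounded field $u^l$. ∎

### A.2 Basic estimates

Let $\Gamma=\sigma_w^2\operatorname{Lip}(\phi)^2$ and $X\sim\mathcal N(0,q)$. Then $V'(q)=\sigma_w^2\,\mathbb E[X\phi(X)\phi'(X)]/q$. For admissible $\phi$ this gives
$$0<v\le V'\le\Gamma,\qquad 0<D\le\Gamma .$$

Write $\lambda_l=\mathbb EV(q^l)+\sigma_b^2$, so that $k_{l+1}=\mu^2k_l+\lambda_l$. Since $\mathbb Eq^l=1$, we have $\mathbb E[q^l;\,q^l\ge\frac12]\ge\frac12$. Therefore
$$\lambda_-:=\tfrac12\big(v(0)+v(\tfrac12)\big)\le\lambda_l\le\Gamma+\sigma_b^2,\qquad \lambda_->v(0)\ge0. \tag{9}$$
It follows that $k_l\asymp1$ for $\mu<1$ and $k_l\asymp l$ for $\mu=1$. In both cases $\sum_{j\le l}1/k_j\asymp T_l$.

For $G=D$ or $G=V'$, let $\Pi_l^G$ be the composition, over $j=1,\dots,l-1$, of the maps
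$$f\mapsto\mu^2f+k_j^{-1}P\big(G(q^j)f\big).$$
Then $\mathcal J^{1,l}=\mathbb E\,\Pi_l^D1$. The entries of $\Pi_l^G$ are nonnegative and bounded by those of the deterministic, translation invariant matrix $\bar\Pi_l=\prod_{j<l}(1+\Gamma P/k_j)$. Expanding in powers of $P$, and using that $P^i$ has range $i$, gives
$$\sum_p\bar\Pi_l(0,p)\le e^{CT_l},\qquad \sum_{|p|_\infty>R}\bar\Pi_l(0,p)\le2^{-R}\prod_{j<l}\Big(1+\frac{2\Gamma}{k_j}\Big)\le2^{-R}e^{CT_l}. \tag{10}$$

### A.3 Averaging in a box

For an integer $\ell\ge2$, let $Q=\{|p|_\infty<\ell\}$ and $P_Qf=\mathbf 1_QPf$. Define
$$\psi(p)=\mathbf 1_Q(p)\cos\frac{\pi p_1}{2\ell}\cos\frac{\pi p_2}{2\ell},\qquad \rho_\ell=\Big(\frac{1+2\cos(\pi/2\ell)}3\Big)^2=1-O(\ell^{-2}).$$
Then $P_Q\psi=\rho_\ell\psi$, and $\ell^{-2}\le\psi\le1$ on $Q$.

For every $i\ge0$, the function $P_Q^i\mathbf 1_{\{0\}}$ is nonzero at the origin, and
$$\text{every nonzero value of }P_Q^i\mathbf 1_{\{0\}}\text{ is at least }9^{-\ell}\ell^{-2}\rho_\ell^{\,i}. \tag{11}$$
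For $i<\ell$ the nonzero values are at least $9^{-i}$. For $i\ge\ell$, use $P_Q^\ell\mathbf 1_{\{0\}}\ge9^{-\ell}\psi$.

### A.4 Proof of Lemma 2.4

Let $f=|\phi|$. Since $f$ is convex and $f(0)=0$, the ratio $f(y)/|y|$ is nondecreasing in $|y|$ on each half-line. The function $\phi$ has one sign on each half-line and is not scale invariant, so this ratio is nonconstant on at least one of them. Hence $v$ is strictly increasing. The derivative $f'$ is monotone, so $\phi'$ is almost everywhere continuous.

Let $\gamma_q$ be the density of $\mathcal N(0,q)$. Integration by parts gives
$$V'(q)=\sigma_w^2\int\gamma_q\,d(ff')=D(q)+\sigma_w^2\int\gamma_qf\,df'\ge D(q).$$
For threshold activations, the measure $df'$ is supported where $f=0$. This gives (6), the identity of [8]. ∎

## B Upper Bound on Partial Jacobians

*Proof of Theorem 3.1.* Entrywise, $\Pi_l^D\le\bar\chi^{\,l}\,\Pi_l^{V'}$. It therefore suffices to show
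$$\sum_p\mathbb E\,\Pi_l^{V'}(0,p)\le Ck_lT_l^{3/2}. \tag{12}$$

**Step 1: integration by parts.** The $k_j$ are deterministic numbers. With these numbers fixed, (4) expresses $K^l(0)$ as a function of finitely many values of $K^1$, and
$$\frac{\partial K^l(0)}{\partial K^1(p)}=\Pi_l^{V'}(0,p)\ge0 .$$

Let $d=9N_0$. Let $X_p\in\mathbb R^d$ be the $3\times3$ patch of $x$ centered at $p$, and let $\bar X_p$ be the corresponding patch of $\bar x$. Then $K^1(p)=\sigma_w^2|X_p|^2/d+\sigma_b^2$.

Consider the vector field $X_p/(2|X_p|^2)$ acting on this patch. Along it, $K^1(p)$ has derivative $\sigma_w^2/d$, and every other $K^1(p')$ has nonnegative derivative. Its divergence is $(d-2)/(2|X_p|^2)$.

Condition on $\bar x$ and on the pixels outside the patch, and integrate by parts against the Gaussian density. The singularity at zero contributes no boundary term, because $d>2$. We obtain
$$\frac{\sigma_w^2}{d}\,\mathbb E\,\Pi_l^{V'}(0,p)\le k_l\,\mathbb E\big[q^l(0)Y_p\big],\qquad Y_p=\frac{X_p\cdot(X_p-\bar X_p)}{2\varsigma^2|X_p|^2}-\frac{d-2}{2|X_p|^2}. \tag{13}$$

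**Step 2: exponential moments of $Y_p$.** The same integration by parts, applied to the constant function, gives $\mathbb E[Y_p\mid\bar x]=0$. Since $\bar x$ is bounded,
$$Y_p\le\frac1{2\varsigma^2}+\frac{C}{|X_p|}-\frac{d-2}{2|X_p|^2}\le C .$$
Also $\mathbb E[Y_p^2\mid\bar x]\le C$, because $X_p$ has a bounded conditional density and $d>4$.

On a half-line that is bounded above, $e^y\le1+y+Cy^2$. Hence
$$\mathbb E[e^{\theta Y_p}\mid\bar x]\le e^{C\theta^2}\qquad(0\le\theta\le1).$$

For $R\ge1$, split $\{|p|_\infty\le R\}$ into its nine residue classes modulo $3$. Patches within one class are disjoint, so their $Y_p$ are independent given $\bar x$. The sum $\Sigma$ of the $Y_p$ over one class therefore satisfies $\log\mathbb Ee^{\theta\Sigma}\le C\theta^2R^2$.

**Step 3: entropy.** By (4), stationarity and $\|K^j(0)\|_{L^2}\ge k_j$,
$$\|K^{j+1}(0)\|_{L^2}\le\Big(1+\frac{\Gamma+\sigma_b^2}{k_j}\Big)\|K^j(0)\|_{L^2}.$$
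Since $q^l(0)$ is a probability density, Jensen's inequality gives
$$\mathbb E[q^l\log q^l]\le\log\mathbb E(q^l)^2\le CT_l .$$

The variational formula for entropy states that $\mathbb E[qU]\le\mathbb E[q\log q]+\log\mathbb Ee^U$ whenever $q\ge0$ and $\mathbb Eq=1$. Taking $U=\theta\Sigma$ gives
$$\mathbb E[q^l(0)\Sigma]\le C\big(T_l/\theta+\theta R^2\big).$$

Choose $R=C'T_l$, with $C'$ so large that the pixels $|p|_\infty>R$ contribute at most $1$ to (12). This is possible by (10). Then take $\theta=T_l^{-1/2}$ and sum (13) over the nine classes. This proves (12). ∎

## C Lower Bounds on Partial Jacobians

*Proof of Lemma 3.2.* By (7) and (4),
$$\mu^2(K^l-a_lk_l)+k_l^{-1}P\big(D(q^l)(K^l-a_lk_l)\big)\ge K^{l+1}-a_{l+1}k_{l+1}.$$
The maps that compose $\Pi^D_l$ preserve order. So $\Pi_l^DK^1\ge K^l-a_lk_l$.

For any $M>0$ we have $K^1\le M+(K^1-M)_+$, and $K^1$ has an exponential tail. Taking expectations and using (10),
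$$k_l(1-a_l)\le M\,\mathcal J^{1,l}+Ce^{CT_l-cM}.$$
Take $M=C'(T_l+|\log(1-a_l)|)$ with $C'$ large. The last term is then at most half of the left side. ∎

We next record an identity. Let $\phi$ be Lipschitz with $\phi(0)=0$, and let $X\sim\mathcal N(0,q)$. Gaussian integration by parts applied to $\phi(y)^2/y$ gives
$$\Delta(q):=qD(q)-V(q)=\sigma_w^2\,q\,\mathbb E\Big(\phi'(X)-\frac{\phi(X)}X\Big)^2. \tag{14}$$
The function $\Delta$ is nondecreasing, because $q\gamma_q(y)$ increases with $q$. It is strictly positive unless $\phi$ is scale invariant.

*Proof of Theorem 1.4, including its version for $\mu=1$.* Lemma 2.4 gives $\bar\chi=1$, so the upper bound follows from Theorem 3.1.

For a constant sequence $a_l=a$, condition (7) reads
$$\Delta(q)+a\big(\lambda_l-D(q)\big)\ge\sigma_b^2 . \tag{15}$$
The derivative of $|\phi|$ has one-sided limits at zero, so $D(0)=v(0)<\lambda_-$ by (9). Choose $q_0,\eta>0$ such that $D\le\lambda_--\eta$ on $(0,q_0]$. Put $a=\min\{\frac12,\Delta(q_0)/2\Gamma\}$.

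The left side of (15) is at least $a\eta$ for $q\le q_0$, and at least $\Delta(q_0)/2$ for $q\ge q_0$. The functions $V,D,\Delta$ are proportional to $\sigma_w^2$, so both bounds can be taken proportional to $\sigma_w^2$. Hence (15) holds whenever $\sigma_b^2<\beta_\phi\sigma_w^2$, for some $\beta_\phi>0$. Lemma 3.2 then gives $\mathcal J^{1,l}\ge ck_l/T_l$.

Finally, $A-B=\Delta(1)-\sigma_b^2$. This is positive in the wedge, after decreasing $\beta_\phi$ if necessary. ∎

## D Results for Threshold Activation Functions

We prove Theorem 1.3 together with its version for $\mu=1$. The upper bounds in (i) and (ii) follow from Theorem 3.1.

Let $a_l$ be given by (8). Since $D=V'$, condition (7) reads $V'(q)(q-a_l)\ge V(q)-V(a_l)$. This holds by convexity, so Lemma 3.2 applies. Jensen's inequality and $\mathbb E|q^l-1|\le2(1-a_l)$ give
$$B\le\lambda_l\le B+2S(1-a_l). \tag{16}$$

### D.1 The case $B<A$

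The function $V(a)+\sigma_b^2-aB$ vanishes at $a=1$, where its derivative is $A-B>0$. So $V(\bar a)+\sigma_b^2\le\bar aB$ for some $\bar a\in(0,1)$.

If $a_l\le\bar a$, then (8) and (16) give
$$a_{l+1}k_{l+1}\le\bar a(\mu^2k_l+B)\le\bar ak_{l+1}.$$
Thus $a_l\le\bar a$ for all $l$, and Lemma 3.2 gives $\mathcal J^{1,l}\ge ck_l/T_l$.

### D.2 The case $A\le B<S$

By Lemma 3.2, it suffices to show that $a_l$ does not tend to $1$. Suppose that it does. Then $\lambda_l\to B$ by (16).

Choose $S'<S$ and $\ell$ with $\rho_\ell S'>B$. Choose $M$ such that $V(q)\ge S'q$ for $q\ge M$. Finally, choose $l_1$ and $\eta>0$ such that $\rho_\ell S'-\lambda_l\ge\eta$ for $l\ge l_1$.

Suppose that $l\ge l_1$ and $q^l\ge\theta\psi$, where $\theta\ge M\ell^2$. Then $V(q^l)\ge S'\theta\psi$, so
$$q^{l+1}\ge\frac{\mu^2k_l+\rho_\ell S'}{k_{l+1}}\,\theta\psi\ge\Big(1+\frac\eta{k_{l+1}}\Big)\theta\psi .$$

The event $q^{l_1}\ge M\ell^2\psi$ has positive probability, since it holds whenever finitely many specified input pixels are large enough. On this event $q^l(0)\to\infty$, because $\sum_l1/k_l=\infty$. This contradicts $\mathbb Eq^l=1$.

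### D.3 The case $B>S$

Since $V'\le S$, subtracting (8) from (4) gives
$$0\le q^{j+1}-a_{j+1}\le\frac{\mu^2k_j+SP}{k_{j+1}}\,(q^j-a_j).$$
By (16), the operator on the right has row sums at most $1-(B-S)/k_{j+1}$. Hence $q^j(p)-a_j$ is at most $Ce^{-cT_j}$ times a deterministic convex combination of values of $q^1$ within distance $j$ of $p$.

Taking expectations gives $a_j\to1$, and so $\lambda_j\to B$. Thus $k_j\to B/(1-\mu^2)$ for $\mu<1$, and $k_j\sim Bj$ for $\mu=1$. Both remaining assertions follow once we show
$$\log\mathcal J^{1,l}=\sum_{j<l}\log(\mu^2+A/k_j)+o(T_l). \tag{17}$$

*Lower bound.* We have $\sigma_b>0$, because $B>S>V(1)$. So $q^j\ge\max\{a_j,\sigma_b^2/k_j\}$, and this deterministic bound is positive and tends to $1$. The function $D$ is positive, increasing and continuous. Inserting the bound into (5) gives the lower bound in (17).

*Upper bound.* Let $\Omega$ be the event that $q^1\le T_l^2$ on $\{|p|_\infty\le2l\}$. Its complement has probability at most $Cl^2e^{-cT_l^2}$. By (10) and $T_l\ge\log l$, the complement contributes at most $e^{-c'T_l^2}$ to $\mathcal J^{1,l}$ for large $l$. This is negligible, because the sum in (17) is $O(T_l)$.

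On $\Omega$ we have $q^j(p)\le1+CT_l^2e^{-cT_j}$ for $j<l$ and $|p|_\infty\le l$. Fix $\eta>0$. The layers at which this bound exceeds $1+\eta$ have $T_j=O(\log T_l)$. Together they contribute a factor $e^{O(\log T_l)}$. Every other layer contributes at most $\mu^2+D(1+\eta)/k_j$. Letting $l\to\infty$ and then $\eta\to0$ proves (17). ∎

## E Condensation

### E.1 A bound on the normalizers

We first prove a general statement. It says that normalization cannot amplify the field at a fixed exponential rate, because a rare large droplet would then carry more than the total mass.

**Proposition E.1.** *Let $z^1,z^2,\dots$ be stationary nonnegative fields on $\mathbb Z^2$ with*
$$z^{j+1}=e^{\varepsilon_j}PG_j(z^j),\qquad G_j(z)=ze^{-r_j(z)},\qquad G_j(0)=0,$$
*where $\varepsilon_j$ and $r_j$ are deterministic. Assume the following, with positive constants $\alpha,c_*,C_*,z_*$ independent of $j$.*

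- ***(H1)*** *$r_j:(0,\infty)\to[0,\infty)$ is $C^1$ and nonincreasing. For $z\ge z_*$, we have $r_j(z)\le C_*z^{-\alpha}$ and $-zr_j'(z)\ge c_*z^{-\alpha}$.*
- ***(H2)*** *$\mathbb Ez^j\le1$ and $0\le\varepsilon_j\le C_*$. For each $j$, either $\mathbb Ez^{j+1}=1$ or $\varepsilon_j\ge c_*$.*
- ***(H3)*** *Each $z^1(p)$ is a nondecreasing function of finitely many members of one independent family of random variables. For $M\ge1$, $\mathbb P(z^1(0)\ge M)\ge e^{-C_*M}$.*

*Then $\sum_{j<L}\varepsilon_j=O(L^{1-\gamma})$, where $\gamma=\alpha/(1+5\alpha)$.*

*Proof.* Take $L$ large and set
$$M=L^{1/(1+5\alpha)},\qquad\delta=M^{-\alpha},\qquad\eta=e^{-C_*M},\qquad M_j=Me^{-j/L}\quad(1\le j\le L).$$
By (H1), there are $\kappa\asymp\delta$ and $\nu\asymp\delta$, with $\nu\le\delta$, such that for all $j$
$$\kappa\ge r_j(M/e)+\delta,\qquad r_j(y)-r_j(ye^{w})\ge2\nu\min\{w,2\}\quad\big(y\in[M/e,M],\ w\ge0\big). \tag{18}$$

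We use the following implication:
$$y\ge M/e\ \text{ and }\ \mathbb E[z^j;\,z^j>y]\le\eta\quad\Longrightarrow\quad\varepsilon_j\ge r_j(y)-2\eta. \tag{19}$$
If $\varepsilon_j\ge c_*$, it holds because $r_j(y)\le\kappa\to0$. Otherwise (H2) gives $e^{-\varepsilon_j}=\mathbb EG_j(z^j)\le e^{-r_j(y)}+\eta$, and (19) follows.

**Step 1: two times.** Put $H(j)=\sum_{i<j}\varepsilon_i$. Let $t$ minimize $H(j)-\kappa j$ over $1\le j\le L$, and define $\mathcal E=H(L)-H(t)-\kappa(L-t)$. Then
$$H(j)-H(t)\ge\kappa(j-t)\quad(t\le j\le L),\qquad H(L)\le\kappa L+\mathcal E. \tag{20}$$
Since $\kappa L=O(L^{1-\gamma})$, it remains to bound $\mathcal E$.

Let $s$ be the largest $j\le t$ with $\mathbb E[z^j;\,z^j\ge M_j]\ge\eta$. It exists, because $j=1$ qualifies by (H3). Let
$$y_s=\sup\{y:\ \mathbb E[z^s;\,z^s\ge y]\ge\eta\}\ \ge M_s .$$
Then $\mathbb E[z^s;\,z^s\ge y_s]\ge\eta\ge\mathbb E[z^s;\,z^s>y_s]$. By (19),
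$$\varepsilon_s\ge r_s(y_s)-2\eta,\qquad\varepsilon_j\ge r_j(M_j)-2\eta\quad(s<j\le t). \tag{21}$$

Define
$$W(j)=\sum_{i=s}^{j-1}\big(\varepsilon_i-r_i(eM)-\nu\big).$$
The term $i=s$ is at least $-1$. The terms with $s<i\le t$ are nonnegative, by (18) and (21). For $j\ge t$ we have $W(j)-W(t)\ge H(j)-H(t)-\kappa(j-t)$. So (20) gives
$$W(j)\ge-1\quad(s\le j\le L),\qquad W(L)\ge\mathcal E-1. \tag{22}$$

**Step 2: a flat profile of height $y_s$ grows.** For $j\ge s$ define $y_{j+1}=e^{\varepsilon_j}G_j(y_j)$ and $w_j=\log(y_j/M_j)$. Then $w_s\ge0$. If $s<t$, (18) and (21) give
$$w_{s+1}\ge\frac1L-2\eta\ge\frac1{2L},\qquad w_{j+1}\ge w_j+2\nu\min\{w_j,2\}\quad(s<j<t).$$
For $j\ge t$, induction using (18) and (20) gives $y_j\ge y_te^{\delta(j-t)}$. In particular, $y_j\ge M/e$ for all $s\le j\le L$.

Moreover, there is $j_0=O(\delta^{-1}\log L)$ such that $y_j\ge eM$ whenever $s+j_0\le j\le L$. To see this, note that either $\min\{j,t\}-s\ge j_0/2$ or $j-t\ge j_0/2$. In the first case $w_{\min\{j,t\}}\ge2$. In the second, $e^{\delta(j-t)}\ge e^2$.

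It follows that
$$\log y_j-W(j)=\log y_s+\sum_{i=s}^{j-1}\big(r_i(eM)-r_i(y_i)+\nu\big)\ge\nu(j-s)-\kappa j_0 .$$

Choose $\ell=O(\delta^{-1/2})$ with $\rho_\ell\ge e^{-\nu}$. Set
$$\omega=9^{-\ell}\ell^{-2},\qquad M^*=e^2M/\omega,\qquad j_1=\big\lceil(\kappa j_0+\log M^*)/\nu\big\rceil=O(\delta^{-3/2}).$$
If $s+j_1>L$, then $\mathcal E\le C_*(L-t)\le C_*j_1$, and we are done. Otherwise $y_{s+j_1}\ge M^*e^{W(s+j_1)}$.

**Step 3: a very bright pixel is not too rare.** We claim that for some $s'\in\{s,s+j_1\}$, the variable $\zeta=z^{s'}(0)e^{-W(s')}$ satisfies
$$\mathbb E[\zeta;\,\zeta\ge M^*]\ge(\eta/2M^*)^{(2j_1+1)^2}. \tag{23}$$

If $\mathbb E[z^s;\,z^s\ge M^*]\ge\eta/2$, take $s'=s$.

Otherwise $\mathbb E[z^s;\,y_s\le z^s<M^*]\ge\eta/2$, and so $\mathbb P(z^s(0)\ge y_s)\ge\eta/2M^*$. Each $G_j$ is nondecreasing. By (H3), the events $\{z^s(p)\ge y_s\}$ are therefore increasing events of independent variables.

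Harris's inequality states that the probability of an intersection of such events is at least the product of their probabilities. So $z^s\ge y_s$ holds on all of $\{|p|_\infty\le j_1\}$ with probability at least the right side of (23). On that event $z^{s+j_1}(0)\ge y_{s+j_1}$. Step 2 now gives (23) with $s'=s+j_1$.

**Step 4: that pixel seeds a lasting droplet.** On the event $\{\zeta\ge M^*\}$, define
$$f_j=\zeta\,e^{W(j)+\nu(j-s')}\,P_Q^{\,j-s'}\mathbf 1_{\{0\}}\qquad(s'\le j\le L).$$
Then $f_{s'}\le z^{s'}$ and $f_{j+1}=e^{\varepsilon_j-r_j(eM)}P_Qf_j$.

By (11) and (22), every nonzero value of $f_j$ is at least $\zeta\omega e^{W(j)}\ge eM$. Hence $G_j(f_j)\ge e^{-r_j(eM)}f_j$, and induction gives $z^j\ge f_j$. Therefore
$$1\ge\mathbb Ez^L\ge\omega\,e^{W(L)}\,\mathbb E[\zeta;\,\zeta\ge M^*].$$
Combining this with (22) and (23),
$$\mathcal E-1\le\log\frac1\omega+(2j_1+1)^2\log\frac{2M^*}\eta=O\big(\delta^{-3}(M+\delta^{-1/2})\big)=O(M^{1+4\alpha}).$$
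Since $M^{1+4\alpha}=L^{1-\gamma}$, the proof is complete. ∎

### E.2 Proof of Theorem 5.1

Here $\mu=0$, so $k_{l+1}=\lambda_l$. Let $a_l$ be given by (8). In case (G), $a_l=0$ for all $l$.

In both cases $B<S$, so we can fix $c_0\in(0,1)$ with $B<S(1-c_0)$. Put $g_l=\max\{1-a_l,c_0\}$ and
$$z^l=\frac{q^l-a_l}{g_l},\qquad G_l(z)=\frac{V(a_l+g_lz)-V(a_l)}{Sg_l},\qquad e^{\varepsilon_l}=\frac{Sg_l}{\lambda_lg_{l+1}}.$$
Equations (4) and (8) give $z^{l+1}=e^{\varepsilon_l}PG_l(z^l)$. We check the hypotheses of Proposition E.1.

**Hypothesis (H1).** In case (T), $G_l$ is convex with $G_l(0)=0$ and $0<G_l'<1$ on $(0,\infty)$. So $r_l$ is nonnegative and nonincreasing.

Let $c_\tau=\tau\sqrt{2/\pi}$. By (6), uniformly in $a_l\in[0,1]$ and $g_l\in[c_0,1]$,
$$1-G_l'(z)=c_\tau(g_lz)^{-1/2}+O(z^{-3/2}),\qquad 1-\frac{G_l(z)}z=2c_\tau(g_lz)^{-1/2}+O(z^{-1}).$$
Since $-zr_l'=zG_l'/G_l-1$, (H1) holds with $\alpha=1/2$, and then $\gamma=1/7$. In case (G), (H1) holds with $\alpha=3/2$ by Appendix F.

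**Hypothesis (H2).** We have $\mathbb Ez^l=(1-a_l)/g_l\le1$, and $\varepsilon_l$ is bounded above by (9).

If $\mathbb Ez^{l+1}=1$, then $e^{-\varepsilon_l}=\mathbb EG_l(z^l)\le1$. Otherwise $g_{l+1}=c_0\le g_l$ and $a_{l+1}>1-c_0$. In that case
$$\lambda_l=\frac{V(a_l)+\sigma_b^2}{a_{l+1}}\le\frac B{1-c_0},\qquad\text{so}\qquad\varepsilon_l\ge\log\frac{S(1-c_0)}B>0 .$$

**Hypothesis (H3).** The field $z^1=K^1/k_1$ is an increasing affine function of the independent scaled $\chi^2$ variables $|x(p)|^2$.

Proposition E.1 now gives $\sum_{j<L}\varepsilon_j=O(L^{1-\gamma})$.

**The set of depths.** Let $\mathcal D$ be the set of $l$ such that $\varepsilon_j\le j^{-\gamma/3}$ for all $j\ge1$ with $|j-l|\le l^{\gamma/3}$. By Markov's inequality, its complement has $O(L^{1-\gamma/3})$ elements below $L$. Along $\mathcal D$, we have $\varepsilon_{l+i}\to0$ for every fixed integer $i$.

In the next two paragraphs, $l\to\infty$ in $\mathcal D$ and $j=l+i$ for an arbitrary fixed $i$. By (H2), eventually $\mathbb Ez^j=\mathbb Ez^{j+1}=1$, and hence $a_j\le1-c_0$.

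**The background.** We have $\lambda_j=V(a_j)+\sigma_b^2+S(1-a_j)e^{-\varepsilon_j}$. Therefore
$$a_{j+1}=\Phi(a_j)+o(1),\qquad\Phi(a)=\frac{V(a)+\sigma_b^2}{V(a)+\sigma_b^2+S(1-a)} .$$
The map $\Phi$ is continuous and increasing. On $[0,1)$, the difference $\Phi(a)-a$ has the sign of $V(a)+\sigma_b^2-Sa$, which is the sign of $q_c-a$. So the iterates of $\Phi$ converge to $q_c$, uniformly on $[0,1-c_0]$. Since $i$ may be arbitrarily negative, $a_j\to q_c$ and $\lambda_j\to S$.

**Parts (a) and (b).** Integrating the derivative bound in (H1) gives $r_j(M)\ge c_*M^{-\alpha}/\alpha$ for each fixed $M\ge z_*$. Also
$$\varepsilon_j\ge1-e^{-\varepsilon_j}=\mathbb E\big[z^j(1-e^{-r_j(z^j)})\big]\ge(1-e^{-r_j(M)})\,\mathbb E[z^j;\,z^j\le M].$$
Hence $\mathbb E[z^j;\,z^j\le M]\to0$. Together with $\mathbb P(z^j(0)>M)\le1/M$, this shows that $z^j(0)\to0$ in probability. This proves (a).

By (5), $\mathcal J^{l,l+m}$ is an average of finitely many expectations of products of $m$ bounded factors $D(q^j(p))/k_j$. Each factor tends to $D(q_c)/S$ in probability. This number is less than $1$, by (6) in case (T) and by Appendix F in case (G). Bounded convergence proves (b).

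**The bound at all depths in case (T).** By (H2), at most $O(l^{6/7})$ indices $j\le l$ have $1-a_j<c_0$. By (16), convexity and (9), for every $j$,
$$1-a_{j+1}\ge\frac{V(1)-V(a_j)}{\lambda_j}\ge\frac{V(1)}{\Gamma+\sigma_b^2}\,(1-a_j).$$
Starting from the last $j\le l$ with $1-a_j\ge c_0$, we obtain $1-a_l\ge\exp(-Cl^{6/7})$. Lemma 3.2 gives the stated lower bound. Together with Theorem 3.1, it gives $(\mathcal J^{1,l})^{1/l}\to1$. ∎

## F Results for GELU Activation Function

The Gaussian integrals for GELU are evaluated in the appendix of [1]:
$$\frac{v(q)}{\sigma_w^2}=\frac14+\frac1{2\pi}\Big[\arcsin\frac q{1+q}+\frac{2q}{(1+q)\sqrt{1+2q}}\Big],$$
$$\frac{D(q)}{\sigma_w^2}=\frac14+\frac1{2\pi}\Big[\arcsin\frac q{1+q}+\frac{q(3+5q)}{(1+q)(1+2q)^{3/2}}\Big].$$
Differentiating, and using $V'=v+qv'$, gives
$$v'(q)=\frac{\sigma_w^2\,(3+5q)}{2\pi(1+q)^2(1+2q)^{3/2}},\qquad D(q)-V'(q)=\frac{\sigma_w^2\,(q^3-3q^2-2q)}{2\pi(1+q)^2(1+2q)^{3/2}} .$$

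Thus GELU is admissible, with $S=\sigma_w^2/2$. Since $v'(q)\asymp q^{-5/2}$ at infinity, the function $r=-\log(v/S)$ satisfies (H1) with $\alpha=3/2$. For $\sigma_b=0$ we have $q_c=0$, and
$$\frac{D(q_c)}S=\frac12,\qquad\frac AB=\frac{6\pi+4\sqrt3}{6\pi+3\sqrt3}=1.072\ldots$$

*Proof of Corollary 5.2.* By (14), condition (7) holds with $a_l=0$. Lemma 3.2 gives the lower bound.

For $q\le3$ we have $D\le V'$. For $q\ge3$,
$$D(q)-V'(q)\le\frac{\sigma_w^2\,(q-3)}{2\pi(1+2q)^{3/2}}\le\frac{7\sigma_w^2}{2\pi\cdot21^{3/2}}<0.0116\,\sigma_w^2,$$
where the middle expression is largest at $q=10$. In the same range, $V'(q)\ge v(3)>0.475\,\sigma_w^2$. Hence $\bar\chi<1.0245$, and Theorem 3.1 gives the upper bound. ∎
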